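# Universal Pattern Decoding via Product Decompositions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Misra and Weissman showed that the outputs of a randomly coded discrete memoryless channel can be clustered by message at every rate below the mutual information, with no knowledge of the code, the channel, the rate or the blocklength. This note gives a short, self-contained proof. The receiver writes the output distribution as an average of as few product distributions as possible and assigns each block to the likeliest one. For any codebook, changing one coordinate at a time bounds the error of this rule in terms of the error of an informed receiver that loses a single symbol. The theorem then follows from ordinary random coding, and the same decoder almost surely attains the random coding exponent.**

## I. Introduction

A channel decoder is normally designed around a known codebook. Misra and Weissman [1] considered a receiver that sees an infinite stream of channel outputs and is told only the following:

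- **D1** The transmitter uses a block code whose symbols were drawn i.i.d. from some distribution on some finite alphabet.
- **D2** Successive messages are independent and equiprobable.
- **D3** The channel is discrete and memoryless.

Such a receiver cannot learn the names of the messages. It can still try to tell which blocks carry the same message, that is, to recover the *pattern* [2] of the message sequence. The main theorem of [1] says that a single receiver does this reliably whenever $R<I(X;Y)$. We prove that theorem with a different decoder.

### A. Clustering via Product Decompositions

The distribution of an output block is an average of $M$ product distributions, one for each codeword. The receiver can learn this average, and so can find a representation of it with $K\le M$ product terms. This need not be the true representation, but two observations show that it serves equally well.

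First, a good code survives the erasure of one symbol, so changing one symbol rarely changes the decoded message. Two independent samples of a product distribution are joined by $n$ one-symbol changes, and every intermediate block has that same distribution. Hence a typical term is concentrated on one message.

Second, there are $M$ equiprobable messages to account for and at most $M$ terms. Hence terms and messages are nearly in bijection.

### B. Comparison with the Original Proof

The proof in [1] rests on large deviations of the *minimum partition information*, a statistic of about $\log n$ output blocks. It estimates the gap $I(X;Y)-R$ and uses a grid derived from that gap to locate the rate at a transition in the tail exponent of the statistic. It then builds a codebook from tuples of noisy outputs, bounds the false matches, and prunes the codebook to admissible size. The proofs of its five lemmas are deferred to a longer manuscript.

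None of these steps is needed here. The two observations above (Lemmas 4 and 5) replace them, and each takes one paragraph. The blocklength is read from single-symbol distributions. The only outside tools are the strong law of large numbers, the Borel–Cantelli lemma, and the inequalities of Markov, Hoeffding and Berry–Esseen.

### Related Work

The problem and the theorem are due to Misra and Weissman [1], as is the use of the infinite stream to obtain exact output statistics. The subject is also treated in Misra's thesis [3], and partition information was later applied to image clustering by Raman and Varshney [4]. We know of no other approach to the theorem. The comparison above is with the proof as presented in [1]; the full texts of [3] and of the longer manuscript were not consulted. In neighboring settings, Merhav [5] studies universal decoding from noisy copies of the codewords, and Romanov et al. [6] relate the learning of Gaussian mixtures to channel capacity.

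Seeking a smallest variable that makes observations conditionally independent goes back to Wyner [7]. Mixtures of product distributions have been studied through generic identifiability [8] and dual total correlation [9]. Najafi et al. [10] use independence of coordinates to test whether a cluster is pure. Our argument requires no uniqueness of the decomposition.

The closest precedent for Lemma 4 is a principle of Wentworth and Lorell [11]: a variable that makes observations independent nearly determines any variable that they encode redundantly. In [11] each observation must determine the encoded variable by itself, which for the two halves of a block would restrict the rate to $I(X;Y)/2$. Their earlier notes [12] consider a leave-one-out form of redundancy, as well as resampling of coordinates. Lemma 4 is an error-probability version of this principle, proved by the standard hybrid argument, and is a relative of the Efron–Stein inequality [13]. The contribution of this note is to combine it with a counting step and so reduce pattern decoding to informed decoding.

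## II. Preliminaries

### A. Problem Setting

Fix finite alphabets $\mathcal X$ and $\mathcal Y$, an input distribution $p_X$, a channel $W=p_{Y|X}$, and a rate $0<R<I(X;Y)$. Write $p_Y$ for the induced output distribution and $[k]=\{1,\dots,k\}$. Logarithms are binary.

At blocklength $n\ge2$ there are $M=\lfloor 2^{nR}\rfloor$ codewords. Their symbols $C_t(i)$, for $t\in[n]$ and $i\in[M]$, are i.i.d. with law $p_X$. The messages $I_1,I_2,\dots$ are independent and uniform on $[M]$. Sending their codewords in succession produces the stream $Y^\infty=(Y_1,Y_2,\dots)$, whose $i$th block of length $n$ is $\mathbf Y_{(i)}$. Nothing is assumed about the dependence between the experiments for different $n$.

We write $\mathrm P$ for probability with the codebook held fixed, and $\Pr$ and $\mathbb E$ when the codebook is random as well. Under $\mathrm P$ the pairs $(I_i,\mathbf Y_{(i)})$ are i.i.d. We call the first pair $(I,\mathbf Y)$. The law of $\mathbf Y$ is

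$$Q(\mathbf y)=\frac1M\sum_{i=1}^M\prod_{t=1}^n W\big(y_t\mid C_t(i)\big).\tag{1}$$

### B. Performance Evaluation

*Definition 1:* A **universal pattern decoder** $\phi_U$ assigns to each stream $y^\infty$ a blocklength estimate $\hat n$, a number of clusters $K$, and a map $\phi:\mathcal Y^{\hat n}\to[K]$.

When $\hat n=n$, its *pattern error rate* is the fraction of errors under the best labeling of the clusters:

$$e(\phi_U)=\lim_{N\to\infty}\ \min_{L:[K]\to[M]}\ \frac1N\sum_{i=1}^N\mathbf 1\big(L(\phi(\mathbf Y_{(i)}))\ne I_i\big).\tag{2}$$

When $\hat n\neq n$ we charge the worst value, $e(\phi_U)=1$.

*Definition 2:* The decoder is **universally reliable** if the following holds with probability one for every choice of $\mathcal X$, $p_X$, $W$ and $0<R<I(X;Y)$: $K\le 2^{nR}$ for all $n$, and $e(\phi_U)\to0$ as $n\to\infty$.

The bound on $K$, also imposed in [1], prevents the decoder from giving every output its own cluster.

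### C. Product Decompositions and Erasure Error

*Definition 3:* A **product decomposition** of size $K$ of a distribution on $\mathcal Y^\ell$ is a list $P_1,\dots,P_K$ of product distributions on $\mathcal Y^\ell$ whose average $\frac1K\sum_jP_j$ is that distribution. Repetitions are allowed.

Thus (1) is a product decomposition of $Q$ of size $M$. The next quantity is used only in the analysis.

*Definition 4:* Fix the codebook. Among the maps $\mathcal Y^n\to[M]$ that ignore coordinate $t$, let $f_t$ minimize $\varepsilon_t=\mathrm P(f_t(\mathbf Y)\ne I)$. The **erasure error** of the codebook is $\varepsilon=\varepsilon_1+\dots+\varepsilon_n$.

### D. Statement of Result

*Theorem 1 (Misra and Weissman [1]):* A universally reliable universal pattern decoder exists.

## III. Scheme Description and Performance

Given $y^\infty$, the decoder takes three steps.

**S1** *Learn the law of the stream.* For every $\ell$ and every word $w\in\mathcal Y^\ell$, set

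$$\mu(w)=\lim_{k\to\infty}\lim_{N\to\infty}\frac1N\sum_{i=0}^{N-1}\mathbf 1\big((y_{i\cdot k!+1},\dots,y_{i\cdot k!+\ell})=w\big).$$

**S2** *Find the blocklength.* Let $\hat n$ be the least $k\ge1$ for which symbols $1$ and $k+1$ have the same distribution under $\mu$.

**S3** *Cluster.* Take a product decomposition $P_1,\dots,P_K$ of least size of the distribution $\mu$ on $\mathcal Y^{\hat n}$, and set

$$\phi(\mathbf y)=\arg\max_{j\in[K]}P_j(\mathbf y).\tag{3}$$

For definiteness, ties go to the least index, and we take the lexicographically first member of the compact set of least-size decompositions. If $\mu$ is not the law of a process, or if any step is undefined, set $\hat n=K=1$.

The subsections below establish three facts.

1) Given the codebook, the triple $(\hat n,K,\phi)$ is almost surely constant and $K\le M$. Moreover, $\Pr(\hat n\ne n)$ decays exponentially in $n$ (Sec. III-A).
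2) $\mathbb E\,\varepsilon$ decays exponentially in $n$ (Sec. III-B).
3) For every codebook with $\hat n=n$, some labeling $L$ has $\mathrm P(L(\phi(\mathbf Y))\ne I)\le7\varepsilon$ (Secs. III-C and III-D).

*Proof of Theorem 1 from these facts:* Fact 1 gives the bound on $K$. Fix a codebook with $\hat n=n$. Although $\phi$ is learned from the stream, it almost surely equals a fixed map. The strong law therefore applies to each of the finitely many labelings in (2), and by Fact 3, almost surely

$$e(\phi_U)=\min_L\mathrm P\big(L(\phi(\mathbf Y))\ne I\big)\le7\varepsilon.\tag{4}$$

Hence $\mathbb E\,e(\phi_U)\le\Pr(\hat n\ne n)+7\,\mathbb E\,\varepsilon$, which is summable in $n$ by Facts 1 and 2. So $\sum_n e(\phi_U)$ is finite with probability one, and its terms tend to zero. ∎

### A. Blocklength Estimation

The distribution of the first symbol recurs after $n$ steps. An earlier recurrence requires an exact coincidence between two independent columns of the codebook.

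*Lemma 2:* For every codebook, almost surely $\mu$ is the law of $Y^\infty$ under $\mathrm P$, $\hat n\le n$, and $K\le M$. Moreover, $\Pr(\hat n\ne n)\le cn/\sqrt M$, where $c$ depends only on $p_X$ and $W$.

*Proof:* If $k\ge\max(n,\ell)$, then $k!$ is a multiple of $n$ and is at least $\ell$. The windows in S1 are then i.i.d. copies of $(Y_1,\dots,Y_\ell)$ under $\mathrm P$. The strong law, applied to the countably many pairs $(k,w)$, identifies $\mu$. Since $Y_{n+1}$ and $Y_1$ have the same law, $\hat n\le n$. The marginal of (1) on the first $\hat n$ coordinates is a product decomposition of size $M$, so $K\le M$.

Because $I(X;Y)>0$, there is a $b\in\mathcal Y$ for which $W(b\mid X)$ has positive variance when $X\sim p_X$. If $\hat n=k<n$, then $\mathrm P(Y_1=b)=\mathrm P(Y_{k+1}=b)$, that is,

$$\sum_{i=1}^M\Big[W\big(b\mid C_1(i)\big)-W\big(b\mid C_{k+1}(i)\big)\Big]=0.$$

The summands are i.i.d. with mean zero. Their variance $\sigma^2>0$ and third absolute moment $\tau$ do not depend on $n$ or $k$. By the Berry–Esseen theorem [14, Sec. XVI.5], the distribution function of the standardized sum is uniformly within $3\tau/(\sigma^3\sqrt M)$ of the standard normal one. The latter is continuous, so the sum vanishes with probability at most $6\tau/(\sigma^3\sqrt M)$. A union bound over $k<n$ finishes the proof. ∎

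### B. Erasure Error of a Random Code

The next lemma is Shannon's threshold decoding argument [15] at length $n-1$.

*Lemma 3:* $\mathbb E\,\varepsilon$ decays exponentially in $n$.

*Proof:* Deleting coordinate $t$ leaves an i.i.d. random code of length $m=n-1$. Fix $\gamma$ with $R<\gamma<I(X;Y)$. Say that $\mathbf x\in\mathcal X^m$ *fits* $\mathbf y\in\mathcal Y^m$ if $W^m(\mathbf y\mid\mathbf x)>2^{m\gamma}p_Y^m(\mathbf y)$. Decode to the first message whose codeword fits the output, and arbitrarily if there is none.

For the transmitted codeword, $\log(W^m/p_Y^m)$ is a sum of $m$ bounded i.i.d. variables of mean $I(X;Y)>\gamma$. By Hoeffding's inequality, this codeword fails to fit with probability at most $2^{-am}$, for some $a>0$ independent of $n$. Any other codeword $\mathbf X$ is independent of the output and satisfies $\mathbb E\,W^m(\mathbf y\mid\mathbf X)=p_Y^m(\mathbf y)$. By Markov's inequality, it fits with probability at most $2^{-m\gamma}$. Since $f_t$ is at least as good as this rule,

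$$\mathbb E\,\varepsilon\le n\big(2^{-a(n-1)}+2^{nR-(n-1)\gamma}\big).\qquad∎$$

### C. Labeling the Components

In this subsection and the next, fix any codebook and any product decomposition $P_1,\dots,P_K$ of $Q$. Given $(I,\mathbf Y)$, draw an index $J$ that equals $j$ with probability $P_j(\mathbf Y)/(KQ(\mathbf Y))$. Then

$$\mathrm P(J=j,\mathbf Y=\mathbf y)=P_j(\mathbf y)/K.$$

So $J$ is uniform on $[K]$, and $\mathbf Y$ has law $P_j$ given $J=j$. This index nearly determines the message.

*Lemma 4:* Let $L(j)$ be a most likely value of $I$ given $J=j$. Then $\mathrm P(L(J)\ne I)\le2\varepsilon$.

*Proof:* Given $(I,J,\mathbf Y)$, draw a fresh block $\mathbf Y'$ from $P_J$, and put

$$\mathbf Z_t=(Y'_1,\dots,Y'_t,Y_{t+1},\dots,Y_n),\qquad 0\le t\le n.$$

Given $J=j$, the blocks $\mathbf Y$ and $\mathbf Y'$ are independent samples of the *product* distribution $P_j$, so $\mathbf Z_t$ also has law $P_j$. Each $\mathbf Z_t$ therefore has unconditional law $Q$. Consider the chain

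$$I\overset{?}{=}f_1(\mathbf Z_0)=f_1(\mathbf Z_1)\overset{?}{=}f_2(\mathbf Z_1)=f_2(\mathbf Z_2)\overset{?}{=}\cdots\overset{?}{=}f_n(\mathbf Z_{n-1})=f_n(\mathbf Z_n).$$

The unmarked equalities always hold, because $f_t$ ignores coordinate $t$. The first marked one fails with probability $\varepsilon_1$. For the others, since $\mathbf Z_t$ has the same law as $\mathbf Y$,

$$\mathrm P\big(f_t(\mathbf Z_t)\ne f_{t+1}(\mathbf Z_t)\big)=\mathrm P\big(f_t(\mathbf Y)\ne f_{t+1}(\mathbf Y)\big)\le\varepsilon_t+\varepsilon_{t+1}.$$

As $\mathbf Z_n=\mathbf Y'$, a union bound gives $\mathrm P(f_n(\mathbf Y')\ne I)\le2\varepsilon$. Given $J$, the guess $f_n(\mathbf Y')$ is independent of $I$, so it is correct no more often than $L(J)$. ∎

### D. Decoding Rule

When $K\le M$, the labeling $L$ is nearly invertible. This makes $J$ recoverable from the output.

*Lemma 5:* If $K\le M$, the rule (3) satisfies $\mathrm P(L(\phi(\mathbf Y))\ne I)\le7\varepsilon$.

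*Proof:* Let $S$ be the image of $L$, and choose $g:[M]\to[K]$ with $L(g(i))=i$ for all $i\in S$. Then $g(L(j))=j$ for each of the $|S|$ indices $j\in g(S)$. Since $J$ and $I$ are uniform, Lemma 4 gives

$$\mathrm P\big(g(L(J))=J\big)\ge\frac{|S|}K\ge\frac{|S|}M=\mathrm P(I\in S)\ge1-2\varepsilon.$$

The guess $g(f_1(\mathbf Y))$ equals $J$ whenever $f_1(\mathbf Y)=I$, $I=L(J)$ and $g(L(J))=J$. It therefore errs with probability at most $\varepsilon+2\varepsilon+2\varepsilon$. Now (3) is the maximum likelihood rule for the uniform index $J$, so it does at least as well, and $\mathrm P(\phi(\mathbf Y)\ne J)\le5\varepsilon$. Finally,

$$\mathrm P\big(L(\phi(\mathbf Y))\ne I\big)\le\mathrm P\big(\phi(\mathbf Y)\ne J\big)+\mathrm P\big(L(J)\ne I\big)\le7\varepsilon.\qquad∎$$

When $\hat n=n$, Lemma 2 shows that S3 selects a product decomposition of $Q$ with $K\le M$. Lemma 5 thus gives Fact 3, and the proof of Theorem 1 is complete.

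## IV. Remarks

The bound (4) also gives a rate of convergence. Define

$$E_0(\rho)=-\log\sum_{y}\Big(\sum_xp_X(x)W(y\mid x)^{\frac1{1+\rho}}\Big)^{1+\rho},\qquad E_r(R)=\max_{0\le\rho\le1}\big[E_0(\rho)-\rho R\big].$$

Gallager's bound [16] states that an i.i.d. random code with $M$ words of length $m$ has mean maximum likelihood error at most $M^\rho2^{-mE_0(\rho)}$ for every $\rho\in[0,1]$. Used in place of Lemma 3, it gives $\mathbb E\,\varepsilon=O(n2^{-nE_r(R)})$, so $\sum_n n^{-3}2^{nE_r(R)}\varepsilon$ is almost surely finite. By Lemma 2 and the Borel–Cantelli lemma, almost surely $\hat n=n$ for all large $n$. Hence

$$e(\phi_U)=o\big(n^3\,2^{-nE_r(R)}\big)\quad\text{with probability one.}$$

In this almost sure sense, the random coding exponent is achieved without knowledge of the codebook.

Like the decoder of [1], the present one uses the whole infinite stream, and no computational efficiency is claimed for it. The argument says nothing about the minimum partition information, whose merits as a similarity measure are a separate matter from Theorem 1.
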